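# A Converse Dissipation Theorem for Finite Gain Nonlinear Quantum Systems with Accessible Output Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether an open quantum system which satisfies a quantum stochastic integral quadratic constraint for all exosystems must have a storage observable. The system may be nonlinear and infinite dimensional. It is assumed to obey two a priori energy estimates, one of which says that it has some finite gain. The constraint is required to hold uniformly, with an offset proportional to the initial energy, for all sampled exosystems with access to the output fields. For energy bounded supply rates of gain type, and up to an arbitrarily small increase in the supply rate, the constraint is shown to be equivalent to the existence of a storage observable bounded by the required supply. This observable may be infinite on unreachable states. In the same setting, we obtain a converse Lyapunov theorem for robust performance under strictly feasible constraints, and an exact bounded real lemma for finite level systems. Without access to the output fields the equivalence fails, and for general supply rates the constraint is undecidable even for finite level systems.

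## I. Introduction

The stability theory of quantum feedback networks rests on two kinds of statement. The first is an inequality between input and output signals, such as a gain bound; e.g., see [1], [2]. The second is a dissipation inequality for a non-negative observable of the system. In particular, the paper [3] defines an $(S,L,H)$ system to be dissipative if it has such a storage observable, and characterizes this property in terms of the generator.

The paper [4] uses quadratic observables to prove a small gain theorem for linear quantum systems with sector bounded perturbation Hamiltonians. The paper [2] extends this theorem to nonlinear dynamic uncertainties. These are described by a quantum stochastic integral quadratic constraint (QSIQC), which must hold whichever exosystem is connected to the uncertainty. The class of exosystems is left unspecified, and the constraint is verified only for a linear example. For a nonlinear uncertainty, the natural way to verify it is to find a storage observable. This raises the question of whether one always exists.

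For classical systems the answer is given by Willems' theorem [5], and for linear quantum systems one can use the bounded real lemma; e.g., see [6]. However, Willems' construction takes a supremum over inputs. For a quantum system this produces a function of the density operator which need not be linear, and so need not be the expectation of any observable.

The main result of this paper, Theorem 1, constructs a storage observable from a uniform QSIQC, with an arbitrarily small loss in the supply rate. It allows unbounded operators and places no restriction on the form of the nonlinearity. It requires the energy estimates of Assumption 1, the bounds (6) on the supply rate, and exosystems which can collect the output fields. The last requirement is vacuous for a system without coupling operators.

Two consequences are derived in the same setting. Theorem 2 shows that the method of [2], a Lyapunov observable combined with multipliers, gives the exact worst case cost for nonlinear nominal systems. There the uncertainty constraints are strictly feasible and are imposed on closed loop trajectories, as in the classical theory [7], [8]. Theorem 3 gives a necessary and sufficient linear matrix inequality (LMI) for finite level systems. Theorem 4 then shows that the choice of exosystems is decisive. If they cannot collect the output fields, no algorithm decides the constraint for general finite level supply rates.

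The closest earlier results that we know are finite dimensional and in discrete time. Purification is used in [9], [10] to describe finite horizon quantum strategies by semidefinite programs, and [11] relates such programs to time independent ones for query algorithms. The paper [12] attaches a semidefinite program to a discounted quantum Markov decision process, and proves that it is exact under an additional assumption. The coherent absorber of [13] maintains a purification by collecting an output field. Lemma 1 below is this known purification argument. The new step is to obtain a single time invariant, non-negative, closed quadratic form in continuous time and infinite dimensions, without any compactness or controllability assumption. The reduction in Theorem 4 follows the idea used for unobservable Markov decision processes in [14].

To illustrate the results, we consider the second harmonic mode of [2] with a Kerr type nonlinearity, and a two level atom for which the optimal constraint is found explicitly.

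## II. Quantum Systems, Exosystems and Storage Observables

The system has a separable Hilbert space $\mathcal H_b$. The exosystem variables to which it is coupled act on a separable Hilbert space $\mathcal H_z$, called the *port*. The Hamiltonian $f$ acts on $\mathcal H_b\otimes\mathcal H_z$, the vector of coupling operators $L$ acts on $\mathcal H_b$, the scattering matrix is the identity, and the input fields are in the vacuum state. The formal generator is

$$\mathcal G(X)=-\imath[X,f]+\tfrac12L^\dagger[X,L]+\tfrac12[L^\dagger,X]L. \tag{1}$$

We assume that the joint evolution with the fields is unitary, and that tracing out the fields gives a strongly continuous semigroup $\mathcal P_t$ of quantum channels on $\mathcal H_b\otimes\mathcal H_z$.

It is convenient not to normalize states. For a positive trace class operator $\omega$ and a self-adjoint operator $A\ge0$, the expectation is denoted $A[\omega]\in[0,\infty]$. Constants are identified with multiples of the identity.

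We fix self-adjoint operators $N\ge I$ on $\mathcal H_b$ and $Z\ge I$ on $\mathcal H_z$, and write $E=N+Z$. Typical choices are $N=I+b^\dagger b$ and $Z=I+zz^*$. Let

$$\mathcal C_b=\{\rho\ge0: N[\rho]<\infty\},\qquad \mathcal C=\{\omega\ge0:E[\omega]<\infty\}$$

be the cones of finite energy states on $\mathcal H_b$ and on $\mathcal H_b\otimes\mathcal H_z$. We use the norms

$$\|\rho\|_N=\|N^{1/2}\rho N^{1/2}\|_1,\qquad \|\omega\|_E=\|E^{1/2}\omega E^{1/2}\|_1. \tag{2}$$

**Assumption 1.** There are constants $c,C>0$ such that for all $\omega\in\mathcal C$ and $0\le t\le1$, the states $\omega_t=\mathcal P_t\omega$ satisfy

$$Z[\omega_t]\le Z[\omega]+CtE[\omega], \tag{3}$$

$$N[\omega_t]+c\int_0^tN[\omega_u]\,du\le N[\omega]+C\int_0^tZ[\omega_u]\,du. \tag{4}$$

Condition (4) says that the system has some finite gain, which may be far from the best one. It follows from Assumption 1 that $\mathcal P_t$ preserves $\mathcal C$ and that, for some constant $C_1$,

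$$N[\omega_t]\le N[\omega]+C_1tE[\omega],\qquad E[\omega_t]\le C_1E[\omega]\qquad(0\le t\le1). \tag{5}$$

An *$E$-bounded form* is a quadratic form $s=E^{1/2}s_0E^{1/2}$ with $s_0$ bounded and self-adjoint. Its expectation is $s[\omega]=\operatorname{Tr}(s_0E^{1/2}\omega E^{1/2})$. The function $t\mapsto s[\omega_t]$ is locally bounded by (5). It is measurable, since spectral cutoffs of $E$ exhibit it as a pointwise limit of continuous functions. A *supply rate* is an $E$-bounded form satisfying

$$-C_sE\le s\le C_sZ \tag{6}$$

for some $C_s>0$. The gain constraint of [2] corresponds to $Z=I+zz^*$ and

$$s=\gamma^{-2}zz^*-w_1w_1^*+\delta_1, \tag{7}$$

which is a supply rate whenever $w_1w_1^*$ is bounded by a multiple of $E$.

A *sampled exosystem* consists of the port and a quantum memory. At a locally finite set of dyadic rational times, it applies a quantum channel jointly to the port, the memory and the output fields emitted so far. Between these times, the system and the port evolve according to $\mathcal P_t$. The initial joint state is arbitrary, and we require the state of the system and port to lie in $\mathcal C$.

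**Definition 1.** A *run* is a right continuous function $\omega(t)\in\mathcal C$ which evolves according to $\mathcal P_t$ except for jumps at a locally finite set of dyadic rational times, and whose marginal $\rho(t)=\operatorname{Tr}_z\omega(t)$ does not jump.

Along a run, we abbreviate $\int s[\omega(t)]\,dt$ to $\int s$. Sums and positive multiples of runs are runs. Since $\rho(t)$ does not jump, (4) holds along every run and over every interval.

**Lemma 1.** The runs of unit trace are exactly the trajectories generated by sampled exosystems.

*Proof:* A channel which does not act on $\mathcal H_b$ leaves $\rho$ unchanged, so every such trajectory is a run. Conversely, given a run, let the memory initially purify $\omega(0)$. Just before the next jump time $t_k$, the port, memory and emitted fields together purify $\rho(t_k)$. A purification of $\omega(t_k)$ also purifies $\rho(t_k)$. The two purifications are related by a partial isometry between the purifying spaces, which extends to a channel. The exosystem applies this channel, and the argument is repeated. $\Box$

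**Definition 2.** The system satisfies the *uniform QSIQC* for $s$ if there are constants $\beta>0$ and $T_0$ such that for all $T\ge T_0$, every run satisfies

$$\int_0^Ts\ \ge\ -\beta N[\rho(0)]. \tag{8}$$

For the supply rate (7), dividing by $T$ gives the time averaged constraint of [2].

By an *observable* we mean a closed non-negative quadratic form $X$ on $\mathcal H_b$, with the value $+\infty$ outside its domain. Equivalently, $X$ is a non-negative self-adjoint operator on a closed subspace of $\mathcal H_b$, and is infinite on the complement. The expectation $X[\rho]$ is lower semicontinuous in the trace norm.

**Definition 3.** An observable $X$ is a *storage observable* for $s$ if

$$X[\operatorname{Tr}_z\mathcal P_t\omega]\le X[\operatorname{Tr}_z\omega]+\int_0^ts[\mathcal P_u\omega]\,du \tag{9}$$

for all $\omega\in\mathcal C$ and $t\ge0$. It is *proper* if there are constants $\beta$ and $T_0$ such that every run satisfies

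$$X[\rho(T_0)]\le\beta N[\rho(0)]+\int_0^{T_0}s. \tag{10}$$

Condition (9) is the dissipation inequality of [3] for the system and port. It is the integrated form of $\mathcal G(X)\le s$. Condition (10) says that $X$ is bounded by a required supply in the sense of [5], and it follows from (9) if $X\le\beta N$. It forces $X$ to be finite on every state reached at time $T_0$. In particular, $X$ is densely defined if the supports of these states span a dense subspace.

## III. Main Results

**Theorem 1.** Suppose that Assumption 1 holds, and let $s$ be a supply rate.

(a) If every run satisfies (8) for one integer $T\ge1$ and one $\beta>0$, then there is a proper storage observable for
$$s+\frac{C\beta}{cT}\,Z .$$

(b) The uniform QSIQC for $s+\epsilon Z$ holds for every $\epsilon>0$ if and only if, for every $\epsilon>0$, there is a proper storage observable for $s+\epsilon Z$.

For the supply rate (7), adding $\epsilon Z$ increases $\gamma^{-2}$ and $\delta_1$ by $\epsilon$. Hence the optimal constants in the uniform QSIQC are exactly the optimal constants certified by proper storage observables.

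The proof uses three lemmas. A function on a cone, with values in $(-\infty,\infty]$, will be called *linear*, *sublinear* or *superlinear* if it vanishes at zero, is positively homogeneous, and is respectively additive, subadditive or superadditive. The first lemma is a known type of sandwich theorem (e.g., see [15]), and we include a proof.

**Lemma 2.** Let $\mathcal K$ be a convex cone containing zero in a real vector space. Let $p,q:\mathcal K\to[0,\infty]$ be respectively sublinear and superlinear, with $q\le p$. Then there is a linear $Y:\mathcal K\to[0,\infty]$ with $q\le Y\le p$.

*Proof:* Let $D=\{p<\infty\}$ and $F=\{x\in\mathcal K:x+x'\in D\text{ for some }x'\in\mathcal K\}$. For $x,y\in\mathcal K$, we have $x+y\in F$ if and only if $x,y\in F$. Also, $q$ is finite on $F$. On the vector space $F-F$, define

$$\pi(v)=\inf\{p(x)-q(y):x\in D,\ y\in F,\ x-y=v\}.$$

This set is non-empty, because $x-y=(x+x')-(y+x')$. Adding representations of $v$ and $-v$, and using $q\le p$, shows that $\pi(v)>-\infty$. Thus $\pi$ is a finite sublinear functional, and the Hahn–Banach theorem gives a linear $Y\le\pi$. Then $Y\le p$ on $D$, and $-Y(y)\le\pi(-y)\le-q(y)$ on $F$. Finally, set $Y=\infty$ on $\mathcal K\setminus F$. $\Box$

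**Lemma 3.** Let $\mathcal H'$ be a separable Hilbert space, and let $\omega\ge0$ on $\mathcal H_b\otimes\mathcal H'$ have marginal $\rho\in\mathcal C_b$. If $\rho_i\in\mathcal C_b$ and $\|\rho_i-\rho\|_N\to0$, then there are $\omega_i\ge0$ with marginals $\rho_i$ such that $\|\omega_i-\omega\|_N\to0$.

*Proof:* Conjugating by $N^{1/2}$ reduces the claim to the case $N=I$. Choose a purification $\Psi\in\mathcal H_b\otimes(\mathcal H'\otimes\mathcal M)$ of $\omega$ whose support in $\mathcal H'\otimes\mathcal M$ has infinite codimension. Regarded as a Hilbert–Schmidt operator into $\mathcal H_b$, it has a polar decomposition $\Psi=\rho^{1/2}U$, and $U$ can be extended so that $UU^*=I$. Then $\Psi_i=\rho_i^{1/2}U$ purifies $\rho_i$. The Powers–Størmer inequality [16] gives

$$\|\Psi_i-\Psi\|^2=\|\rho_i^{1/2}-\rho^{1/2}\|_2^2\le\|\rho_i-\rho\|_1 .$$

We obtain $\omega_i$ by tracing out $\mathcal M$. $\Box$

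The functionals given by Lemma 2 may be discontinuous, and need not come from operators. The next lemma removes their singular part, in the spirit of [17], and shows that the dissipation inequality survives.

**Lemma 4.** Suppose that Assumption 1 holds. Let $Y:\mathcal C_b\to[0,\infty]$ be linear, and let $\bar Y\le Y$ be its lower semicontinuous envelope in $\|\cdot\|_N$.

(a) For every $\lambda>0$, there is an observable whose expectation on $\mathcal C_b$ is $\bar Y+\lambda N$.

(b) Let $s'$ be an $E$-bounded form and let $t\ge0$. If

$$Y(\operatorname{Tr}_z\mathcal P_t\omega)\le Y(\operatorname{Tr}_z\omega)+\int_0^ts'[\mathcal P_u\omega]\,du \tag{11}$$

for all $\omega\in\mathcal C$, then the same is true of $\bar Y$.

*Proof:* (a) Clearly $\bar Y$ is sublinear. Given $\rho,\rho'\in\mathcal C_b$, choose $\eta_i\to\rho+\rho'$ with $Y(\eta_i)\to\bar Y(\rho+\rho')$. Apply Lemma 3 to $\rho\oplus\rho'$ on $\mathcal H_b\otimes\mathbb C^2$, and take diagonal blocks. This gives $\eta_i=\rho_i+\rho_i'$ with $\rho_i\to\rho$ and $\rho'_i\to\rho'$. Hence $\bar Y(\rho+\rho')\ge\bar Y(\rho)+\bar Y(\rho')$. Thus $\bar Y$ is linear, and therefore also monotone.

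For $\psi$ in the domain of $N^{1/2}$, let $y(\psi)=\bar Y(|\psi\rangle\langle\psi|)$. Linearity gives $y(\xi\psi)=|\xi|^2y(\psi)$ for non-zero scalars $\xi$, and

$$y(\psi+\phi)+y(\psi-\phi)=2y(\psi)+2y(\phi).$$

Hence $y$ is a non-negative quadratic form on the subspace where it is finite. It is lower semicontinuous in the norm $\|N^{1/2}\psi\|$.

A sequence $\psi_i$ which is Cauchy for $y+\lambda N$ has a limit $\psi$ in this norm, and

$$y(\psi-\psi_i)\le\liminf_j\, y(\psi_j-\psi_i)\to0 .$$

Thus $y+\lambda N$ is closed. Finally, if $\rho=\sum_i|\psi_i\rangle\langle\psi_i|\in\mathcal C_b$, the partial sums converge in $\|\cdot\|_N$. Monotonicity and lower semicontinuity then give $\bar Y(\rho)=\sum_iy(\psi_i)$.

(b) Any difference $\Delta$ of elements of $\mathcal C$ can be written as $\omega_+-\omega_-$, where $\omega_\pm\in\mathcal C$ and $E[\omega_+]+E[\omega_-]=\|\Delta\|_E$. It follows from (5) that $\omega\mapsto\operatorname{Tr}_z\mathcal P_t\omega$ is continuous from $\|\cdot\|_E$ to $\|\cdot\|_N$. The integral in (11) is continuous in $\|\cdot\|_E$ for the same reason.

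Let $\Pi_M$ be the spectral projection of $Z$ for $[1,M]$, and first suppose that $\omega=\Pi_M\omega\Pi_M$. Choose $\rho_i\to\operatorname{Tr}_z\omega$ with $Y(\rho_i)\to\bar Y(\operatorname{Tr}_z\omega)$. Lemma 3, with $\mathcal H'=\Pi_M\mathcal H_z$, gives extensions $\omega_i$ of $\rho_i$ such that

$$\|\omega_i-\omega\|_E\le(1+M)\|\omega_i-\omega\|_N\to0 .$$

Taking lower limits in (11) for $\omega_i$ proves the claim for $\omega$.

For general $\omega\in\mathcal C$, we have $\Pi_M\omega\Pi_M\to\omega$ in $\|\cdot\|_E$ and $\operatorname{Tr}_z(\Pi_M\omega\Pi_M)\le\operatorname{Tr}_z\omega$. The claim follows by using monotonicity on the right side and lower semicontinuity on the left side. $\Box$

*Proof of Theorem 1.* We prove (a) in four steps. Let $h=2^{-j}$ and $n=T/h$, and write

$$\Lambda\omega=\operatorname{Tr}_z\mathcal P_h\omega,\qquad s_h(\omega)=\int_0^hs[\mathcal P_u\omega]\,du .$$

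An *$h$-run* is a run which jumps only at multiples of $h$.

*Step 1: A lower bound.* Fix a port density operator $\zeta$ with $Z[\zeta]<\infty$. Given $\rho\in\mathcal C_b$ and $0\le k\le n$, consider the $h$-run on $[kh,T]$ defined by $\rho(kh)=\rho$ and $\omega(ih)=\rho(ih)\otimes\zeta$ for $i\ge k$. Let $\ell_k(\rho)=-\int_{kh}^Ts$ along this run. Then $\ell_k$ is finite and linear, $\ell_n=0$, and

$$\ell_k(\rho)=\ell_{k+1}(\Lambda(\rho\otimes\zeta))-s_h(\rho\otimes\zeta). \tag{12}$$

By (5), the expectation of $N$ grows by a factor of at most $1+C_1(1+Z[\zeta])h$ in each step. Hence $E[\omega(ih)]\le C_2N[\rho]$, with $C_2$ independent of $h$ and $k$. Then (3) gives

$$Z[\omega(t)]\le Z[\zeta]\operatorname{Tr}\rho+CC_2hN[\rho].$$

Since $s\le C_sZ$, there are constants $\alpha,\alpha'\ge0$, independent of $h$ and $k$, such that

$$\ell_k(\rho)\ge-\alpha\operatorname{Tr}\rho-\alpha'hN[\rho]. \tag{13}$$

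*Step 2: Time dependent linear storage.* Let $R_0(\rho)=\beta N[\rho]$. For $1\le k\le n$, let

$$R_k(\rho)=\inf\Big\{\beta N[\rho(0)]+\int_0^{kh}s\Big\},$$

where the infimum is over $h$-runs with $\rho(kh)=\rho$, and is $+\infty$ if there are none. Appending the run of Step 1 and using (8) gives $R_k\ge\ell_k$. Since runs can be added, $R_k$ is sublinear. Appending a single step gives

$$R_{k+1}(\Lambda\omega)\le R_k(\operatorname{Tr}_z\omega)+s_h(\omega)\qquad(\omega\in\mathcal C). \tag{14}$$

We now construct linear functionals $X_k$ on $\mathcal C_b$ with $\ell_k\le X_k\le R_k$, starting from $X_n=0$. Given $X_{k+1}$, let

$$A_k(\rho)=\sup\{X_{k+1}(\Lambda\omega)-s_h(\omega):\omega\in\mathcal C,\ \operatorname{Tr}_z\omega=\rho\}.$$

This function is superlinear. Moreover, $A_k\ge\ell_k$ by (12), and $A_k\le R_k$ by (14). Applying Lemma 2 to $A_k-\ell_k$ and $R_k-\ell_k$, we obtain a linear $X_k$ with $A_k\le X_k\le R_k$. Thus

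$$X_{k+1}(\Lambda\omega)\le X_k(\operatorname{Tr}_z\omega)+s_h(\omega),\qquad X_0\le\beta N,\qquad X_n=0. \tag{15}$$

*Step 3: Averaging over time.* Define

$$Y_h(\rho)=\alpha\operatorname{Tr}\rho+\frac1n\sum_{k=0}^{n-1}X_k(\rho).$$

This is linear, and $Y_h\ge-\alpha'hN$ by (13). Since $X_n=0$, we have $\sum_{k=0}^{n-1}X_k=X_0+\sum_{k=0}^{n-1}X_{k+1}$. Hence (15) implies

$$Y_h(\Lambda\omega)\le Y_h(\operatorname{Tr}_z\omega)+s_h(\omega)+\frac{\beta h}{T}N[\Lambda\omega]. \tag{16}$$

We also need an upper bound for $Y_h$. Consider an $h$-run on $[0,T]$, and let $t_k=T-kh$ for $0\le k<n$. Applying (15) to its last $k$ steps gives

$$X_k(\rho(T))\le\beta N[\rho(t_k)]+\int_{t_k}^Ts .$$

For its first $n-k$ steps, the inequality $R_{n-k}\ge\ell_{n-k}$ and (13) give

$$0\le\beta N[\rho(0)]+\int_0^{t_k}s+\alpha\operatorname{Tr}\rho(0)+\alpha'hN[\rho(t_k)].$$

Adding these inequalities, averaging over $k$ and using $N\ge I$, we obtain

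$$Y_h(\rho(T))\le(\beta+2\alpha)N[\rho(0)]+\int_0^Ts+\frac{\beta+\alpha'h}{T}\,h\sum_{i=1}^nN[\rho(ih)]. \tag{17}$$

*Step 4: Passage to the limit.* By (5), every $h$-run satisfies

$$hN[\rho(ih)]\le\int_{(i-1)h}^{ih}(N+C_1hE). \tag{18}$$

Fix a free ultrafilter on the integers $j\ge0$, and let $Y$ be the pointwise limit of $Y_{2^{-j}}$ along it. Then $Y$ takes values in $[0,\infty]$ and is linear. Let $s'=s+(\beta/T)N$.

Iterating (16) along the run $\mathcal P_u\omega$, and using (18), shows that (11) holds for all dyadic $t$ and all $\omega\in\mathcal C$. Also, any given run on $[0,T]$ is an $h$-run for all sufficiently small $h=2^{-j}$. Hence (17) and (18) give

$$Y(\rho(T))\le(\beta+2\alpha)N[\rho(0)]+\int_0^Ts'. \tag{19}$$

By Lemma 4(b) and the inequality $\bar Y\le Y$, both (11) and (19) hold for $\bar Y$.

Let $\lambda=\beta/(cT)$, and let $X$ be the observable with expectation $\bar Y+\lambda N$ given by Lemma 4(a). Adding $\lambda$ times (4) to (11) and to (19) cancels the term $(\beta/T)\int N$. This gives (9) for dyadic $t$, and (10) with $T_0=T$, for the supply rate $s+\lambda CZ$. Lower semicontinuity of $X$ in the trace norm extends (9) to all $t$. This proves (a).

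To prove necessity in (b), apply (a) to $s+\frac\epsilon2Z$, with $T$ so large that $C\beta/(cT)\le\epsilon/2$. For sufficiency, apply (10) on $[0,T_0]$ and (9) between the subsequent jumps. For $T\ge T_0$ this gives

$$0\le X[\rho(T)]\le\beta N[\rho(0)]+\int_0^T(s+\epsilon Z).\qquad\Box$$

The uniformity in Definition 2 cannot simply be omitted. Take $\mathcal H_b=\ell^2(\mathbb N_0)$, a trivial port, $N=Z=I$, $f=0$, $L=\sum_{k\ge1}|k-1\rangle\langle k|$ and $s=|0\rangle\langle0|-I$. The time average of $s$ tends to zero along every run. However, for runs starting from $|k\rangle$, we have $\int_0^T(s+\epsilon)\to-(1-\epsilon)T$ as $k\to\infty$. Hence there is no proper storage observable when $\epsilon<1$.

We now exchange the roles of the two systems. The system of Section II is regarded as a nonlinear nominal system, and the exosystem as its dynamic uncertainty. Let $r_1,\dots,r_m$ be supply rates. A typical choice is $r_i=w_iw_i^*-\gamma_i^{-2}z_iz_i^*-\delta_i$, where the $w_i$ are now the port variables. A run of unit trace on $[0,T]$ is *admissible* if $\int_0^Tr_i\le0$ for all $i$.

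Given an $E$-bounded form $W$, a number $J$ is a *guaranteed cost* if there are $\beta>0$ and $T_0$ such that

$$\int_0^TW\le JT+\beta N[\rho(0)]$$

for all $T\ge T_0$ and all admissible runs on $[0,T]$. For $W=E$, the existence of a guaranteed cost is a uniform version of robust mean square stability.

**Theorem 2.** Suppose that Assumption 1 holds and that $W\ge c_WZ$ for some $c_W>0$. Suppose also that for every sufficiently large $T$, some run satisfies $\int_0^Tr_i<0$ for all $i$. Then the infimum of the guaranteed costs equals the infimum of those $J$ for which there exist $\tau_1,\dots,\tau_m\ge0$ and a proper storage observable $V$ for

$$J-W+\sum_i\tau_ir_i. \tag{20}$$

In particular, a guaranteed cost exists if and only if such $J$, $\tau_i$ and $V$ exist.

Formally, this condition reads $\mathcal G(V)+W\le J+\sum_i\tau_ir_i$. It has the form of the key inequality in the proof of the main theorem of [2].

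*Proof:* A proper storage observable for (20) gives the uniform QSIQC for (20), as in the proof of Theorem 1(b). Hence $J$ is a guaranteed cost.

Conversely, let $J$ be a guaranteed cost with constant $\beta$, and let $T$ be a large integer. The runs of unit trace on $[0,T]$ form a convex set. On this set, the functions

$$g_0=\int_0^T(J-W)+\beta N[\rho(0)],\qquad g_i=\int_0^Tr_i$$

are affine. We have $g_0\ge0$ whenever $g_1,\dots,g_m\le0$, and these constraints are strictly feasible. The Lagrange multiplier theorem gives $\tau_i\ge0$ such that $g_0+\sum_i\tau_ig_i\ge0$ for all runs.

By Theorem 1(a), there is a proper storage observable for

$$J-(1-\theta)W+\sum_i\tau_ir_i,\qquad \theta=\frac{C\beta}{c\,c_WT}.$$

Dividing by $1-\theta$ gives (20) with $J/(1-\theta)$ in place of $J$. Since $\theta$ does not depend on the multipliers, the result follows by letting $T\to\infty$. $\Box$

## IV. Finite Level Systems

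If $\mathcal H_b$ and $\mathcal H_z$ are finite dimensional, Assumption 1 holds with $N=Z=I$, and every Hermitian matrix is a supply rate.

**Corollary 1.** For a finite level system and port, the uniform QSIQC for $s+\epsilon$ holds for every $\epsilon>0$ if and only if, for every $\epsilon>0$, there is a Hermitian matrix $X$ on $\mathcal H_b$ with $\mathcal G(X)\le s+\epsilon$.

*Proof:* With $K_0=-\imath f-\frac12L^\dagger L$, we have $\mathcal P_t(I)\ge e^{tK_0}e^{tK_0^*}>0$. Hence a proper storage observable is finite on a positive definite state, and so is a matrix. Differentiating (9) at $t=0$ gives the matrix inequality. Conversely, after adding a constant to make it non-negative, a solution $X$ is a proper storage observable. The result now follows from Theorem 1(b). $\Box$

The dependence on the port can be removed when the coupling is linear in the exosystem variables. Let $H,B_1,\dots,B_m$ and $W$ be Hermitian $d\times d$ matrices. Consider

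$$f=H+\sum_jB_j\otimes z_j,\qquad s_\delta=\gamma^{-2}\sum_jz_j^2-W+\delta, \tag{21}$$

where the $z_j$ are Hermitian port matrices which need not commute. The choice $W=\sum_jB_j^2$ gives a gain constraint. Let $\mathcal G_0$ denote (1) with $f=H$.

**Theorem 3.** For a $d$ level system of the form (21), with $\gamma>0$, the following statements are equivalent.

(i) For all Hermitian matrices $z_1,\dots,z_m$ of any common size, and all $\delta'>\delta$, the uniform QSIQC for $s_{\delta'}$ holds.

(ii) For every $\delta'>\delta$, there are Hermitian $d\times d$ matrices $X,K_1,\dots,K_m$ such that

$$\mathbf M=\begin{bmatrix}\mathcal G_0(X)+W-\delta'I&\frac12D^\dagger\\[2pt] \frac12D&-\gamma^{-2}I\end{bmatrix}\le0, \tag{22}$$

where $D$ is the block column with entries $D_j=\imath[B_j,X]+\imath K_j$.

*Proof:* Suppose that (ii) holds. Multiply $\mathbf M\otimes I$ on the right by the column $(I,z_1,\dots,z_m)$, and on the left by its adjoint. Since $z_j$ commutes with $D_j$, the matrices $K_j$ cancel and we obtain $\mathcal G(X)\le s_{\delta'}$. Hence (i) holds.

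Now suppose that (i) holds, and let $\delta_*$ be the infimum of those $\delta'$ for which (22) is feasible. This semidefinite program is strictly feasible. It is bounded below, as is seen by evaluating the upper left block in a stationary state for $\mathcal G_0$. By semidefinite programming duality, there is a matrix $\Gamma\ge0$ such that $\operatorname{Tr}(\Gamma\mathbf M)=\delta_*-\delta'$ for all $X$, $K_j$ and $\delta'$.

Write $\rho=\Gamma_{00}$ and $\eta_j=\Gamma_{0j}$. Comparing coefficients shows that $\operatorname{Tr}\rho=1$, that each $\eta_j$ is Hermitian, and that

$$\operatorname{Tr}\rho\,\mathcal G_0(X)+\sum_j\operatorname{Tr}\eta_j\,\imath[B_j,X]=0\quad\text{for all }X, \tag{23}$$

$$\delta_*=\operatorname{Tr}\rho W-\gamma^{-2}\sum_j\operatorname{Tr}\Gamma_{jj}. \tag{24}$$

Since $\Gamma\ge0$, each $\eta_j$ is supported on the support of $\rho$, and $\Gamma_{jj}\ge\eta_j\rho^{-1}\eta_j$. Here inverses are taken on this support.

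Let $\mathcal H_z=\mathbb C^d$, and define

$$z_j=(\rho^{-1/2}\eta_j\rho^{-1/2})^T,\qquad \Psi=\sum_k\rho^{1/2}e_k\otimes e_k .$$

In the state $\Psi$, we have $\langle A\otimes z_j\rangle=\operatorname{Tr}A\eta_j$ for every matrix $A$, and $\langle z_j^2\rangle=\operatorname{Tr}\eta_j\rho^{-1}\eta_j$. Hence $\langle\mathcal G(X)\rangle=0$ for all $X$ by (23), and $\langle s_\delta\rangle\le\delta-\delta_*$ by (24). Corollary 1, applied to this port, gives $0\le\delta-\delta_*+\epsilon$ for all $\epsilon>0$. Thus (ii) holds. $\Box$

Access to the output fields was used only in Lemma 1. We now show that it is essential. A sampled exosystem will be called *directly coupled* if its channels act only on the port and the memory.

**Theorem 4.** Suppose that only directly coupled exosystems are allowed. Then no algorithm decides, given finite matrices $f$, $L$ and $s$ with algebraic entries, whether the uniform QSIQC for $s+\epsilon$ holds for every $\epsilon>0$. The same is true of the constraint $\liminf_{T\to\infty}\frac1T\int_0^Ts\ge0$. In particular, Corollary 1 is false for this class of exosystems.

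*Proof:* A probabilistic automaton consists of a finite state set $Q$, an initial state $q_0$, an accepting set $F\subset Q$, and rational stochastic matrices $P_x$ indexed by a finite alphabet. It is undecidable whether some word is accepted with probability greater than $1/2$; see [18], [14].

Given an automaton, add a letter $\#$ with $P_\#(q,q_0)=1$ for all $q$. Let the port, and also a *buffer*, have an orthonormal basis consisting of an empty state $|0\rangle$ and the letters $|x\rangle$. Let $\mathcal H_b$ be the tensor product of the buffer and $\mathbb C^Q$, and let $\Pi_F$ be the projection onto the accepting states. Define

$$\begin{aligned}
f&=\sum_x\big(|x\rangle\langle0|\otimes I\otimes|0\rangle\langle x|+|0\rangle\langle x|\otimes I\otimes|x\rangle\langle0|\big),\\
L_{x,q,q'}&=\sqrt{P_x(q,q')}\;|0\rangle\langle x|\otimes|q'\rangle\langle q|,\\
s&=|\#\rangle\langle\#|\otimes(I-2\Pi_F)\otimes I .
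\end{aligned}$$

The output fields are discarded, so we may compute expectations by counting their photons. An emission in channel $(x,q,q')$ consumes the letter $x$ and moves the automaton from $q$ to $q'$. Thus $\int_0^Ts$ is the expected number of letters $\#$ consumed in rejecting states, minus the expected number consumed in accepting states.

The Hamiltonian, the operator $L^\dagger L$ and the channels of the exosystem all act trivially on $\mathbb C^Q$. Hence we may assume that the automaton state is measured at time zero. Given the result, the law of the consumed letters and their times is that of the model without $\mathbb C^Q$, with coupling operators $|0\rangle\langle x|$. Conditional on these letters and times, the automaton is a Markov chain with the corresponding transition matrices $P_x$.

Suppose that no word is accepted with probability greater than $1/2$. Then each $\#$ after the first makes a non-negative expected contribution. Hence $\int_0^Ts\ge-1$ for all $T$, all exosystems and all initial states of unit trace, and both constraints hold.

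Suppose instead that a word $u$ is accepted with probability $p>1/2$. Start in $q_0$ with an empty buffer and port. At each integer time, let the exosystem test whether the port is empty and, if so, load the next letter of $u\#u\#\cdots$. Since $f$ vanishes when the buffer and port are both occupied, the letters are consumed in this order.

After each such operation, and conditional on the past, the buffer and port are in a state $|0,x\rangle$ or $|x,x'\rangle$. In either case, the probability of an emission during the next unit of time is bounded below by a positive constant. Hence the expected number of letters $\#$ consumed grows at least linearly, and each contributes $1-2p<0$. Therefore both constraints fail, which proves undecidability.

Finally, the matrix condition in Corollary 1 is decidable by Tarski's theorem on real closed fields. Hence it cannot be equivalent to an undecidable condition. $\Box$

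## V. Illustrative Examples

We first consider the second harmonic mode of the optical parametric amplifier in [2], with a nonlinearity added. After a change in the phase of $b$, let

$$f=g(ab^*+a^*b)+\varphi(b^*b),\qquad L=\sqrt\kappa\,b,\qquad z=a,\qquad w_1=gb .$$

Here $g=2\chi|\bar a|>0$ in the notation of [2], and $\varphi$ is any real function. Take $N=bb^*$ and $Z=aa^*$. Completing squares gives

$$\mathcal G(N)\le-\frac\kappa2b^*b+\frac{2g^2}{\kappa}a^*a,\qquad\mathcal G(Z)\le gE,\qquad\mathcal G(E)\le0 .$$

The subspaces of bounded total photon number are finite dimensional and invariant. These inequalities can therefore be integrated on such subspaces and extended to $\mathcal C$ by continuity. Hence Assumption 1 holds, and Theorem 1 applies to every supply rate for this system.

In particular, $X=(2g^2/\kappa)N$ is a proper storage observable for (7) with $\gamma=\kappa/(2g^2)$ and $\delta_1=g^2$. These are the constants found in [2] from a transfer function when $\varphi=0$. They remain valid for every $\varphi$.

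We next consider a two level atom of the form (21), with

$$H=0,\qquad B_1=\sigma_x,\qquad L=\sqrt\kappa\,\sigma_-,\qquad W=P_e .$$

Here $P_e$ and $P_g$ are the projections onto the excited and ground states. Suppose that $\mu=\kappa/(2\gamma)\in(0,1)$, and let

$$X=\gamma^{-1}P_e,\qquad D=\frac{2\imath}{\gamma}\big(\mu\sigma_--(1-\mu)\sigma_+\big).$$

The Hermitian part of $D$ is $\imath[\sigma_x,X]$, and

$$\mathcal G_0(X)+W+\frac{\gamma^2}{4}D^\dagger D=(1-\mu)^2I .$$

Taking a Schur complement shows that (22) holds with $\delta'=(1-\mu)^2$.

On the other hand, $\rho=(1-\mu)P_e+\mu P_g$ and $\eta_1=\frac12\kappa(1-\mu)\sigma_y$ satisfy (23). With $\Gamma_{11}=\eta_1\rho^{-1}\eta_1$, the right side of (24) equals $(1-\mu)^2$. Hence the optimal constant is

$$\delta_*=\Big(1-\frac{\kappa}{2\gamma}\Big)^2 .$$

For comparison, suppose that $z(t)$ is a prescribed real signal. The Bloch vector $v$ then satisfies $\frac{d}{dt}|v|^2\le-2\kappa v_z$. Hence the long run average of $\langle P_e\rangle=\frac12(1+v_z)$ is at most $\frac12$, whatever the power of the signal. Testing with such signals would therefore suggest $\delta=\frac12$, whereas $\delta_*\to1$ as $\gamma\to\infty$. Thus the QSIQC for a nonlinear system cannot in general be verified by treating $z$ as a classical input.

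## VI. Conclusions

We have shown that, under Assumption 1 and for sampled exosystems with access to the output fields, a uniform QSIQC is equivalent to the existence of a proper storage observable, up to an arbitrarily small change in the supply rate. In this setting, Lyapunov observables with multipliers give the exact robust performance under strictly feasible constraints, and finite level systems admit an exact LMI test. Without access to the output fields, the finite level problem with a general supply rate is undecidable. In infinite dimensions our construction is not explicit, and we have not determined when the storage observable can be bounded by a multiple of $N$.

## References

[1] C. D'Helon and M. R. James, "Stability, gain, and robustness in quantum feedback networks," *Phys. Rev. A*, vol. 73, 053803, 2006.

[2] I. R. Petersen, "Robust stability of quantum systems with nonlinear dynamic uncertainties," arXiv:1309.0576, 2013.

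[3] M. R. James and J. E. Gough, "Quantum dissipative systems and feedback control design by interconnection," *IEEE Trans. Automat. Control*, vol. 55, pp. 1806–1821, 2010.

[4] I. R. Petersen, V. Ugrinovskii and M. R. James, "Robust stability of uncertain quantum systems," arXiv:1203.2676, 2012.

[5] J. C. Willems, "Dissipative dynamical systems, Part I: General theory," *Arch. Rational Mech. Anal.*, vol. 45, pp. 321–351, 1972.

[6] M. R. James, H. I. Nurdin and I. R. Petersen, "$H^\infty$ control of linear quantum stochastic systems," *IEEE Trans. Automat. Control*, vol. 53, pp. 1787–1803, 2008.

[7] A. Megretski and S. Treil, "Power distribution inequalities in optimization and robustness of uncertain systems," *J. Math. Systems Estim. Control*, vol. 3, 1993.

[8] I. R. Petersen, V. A. Ugrinovskii and A. V. Savkin, *Robust Control Design Using $H^\infty$ Methods*. Springer, 2000.

[9] H. Barnum, M. Saks and M. Szegedy, "Quantum query complexity and semi-definite programming," in *Proc. IEEE Conf. Computational Complexity*, 2003.

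[10] G. Gutoski and J. Watrous, "Toward a general theory of quantum games," in *Proc. ACM Symp. Theory of Computing*, 2007.

[11] A. Belovs and D. Yolcu, "One-way ticket to Las Vegas and the quantum adversary," arXiv:2301.02003, 2023.

[12] N. Saldi, S. Sanjari and S. Yüksel, "Quantum Markov decision processes: Dynamic and semi-definite programs for optimal solutions," arXiv:2402.14651, 2024.

[13] K. Stannigel, P. Rabl and P. Zoller, "Driven-dissipative preparation of entangled states in cascaded quantum-optical networks," *New J. Phys.*, vol. 14, 063014, 2012.

[14] O. Madani, S. Hanks and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, vol. 147, pp. 5–34, 2003.

[15] W. Roth, "Hahn–Banach type theorems for locally convex cones," *J. Austral. Math. Soc. Ser. A*, vol. 68, pp. 104–125, 2000.

[16] R. T. Powers and E. Størmer, "Free states of the canonical anticommutation relations," *Comm. Math. Phys.*, vol. 16, pp. 1–33, 1970.

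[17] B. Simon, "A canonical decomposition for quadratic forms with applications to monotone convergence theorems," *J. Funct. Anal.*, vol. 28, pp. 377–385, 1978.

[18] A. Paz, *Introduction to Probabilistic Automata*. Academic Press, 1971.
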